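\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ya}{\mathbf{y}_\alpha}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hk}{\hat{k}}

\begin{document}

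\title{On two-sided error bounds and limit laws for the spectral distribution of weighted sums of independent rank-one matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Ln=\sum_{\al=1}^m\xi_\al\ya\ya^T$, where $\ya\in\R^n$ are independent unit vectors with arbitrary, possibly different, distributions, $\xi_\al$ are iid real weights independent of the vectors, and $m=m(n)$ is arbitrary. We compare the mean spectral distribution of $\Ln$ with the freely infinitely divisible law determined by the weights, through their Stieltjes transforms away from the real axis. Up to a correction $\delta_n\le n/m$, the error is governed by an explicit quantity $\Delta_n$ built from the averaged covariance matrix and the fourth moments of inner products. The error is $O(\Delta_n+\delta_n)$ whenever the approximating laws are tight. It is at least $c\Delta_n-C\delta_n$ if the normalized averaged covariance is bounded and the weights are non-degenerate, with bounded normalized moments up to some order $p>2$. If $\Delta_n\to0$, then, with no moment assumptions, the empirical spectral distributions converge if and only if the L\'evy--Khintchine characteristics of the weights do. If $\delta_n\to0$, then convergence to the predicted law for one sequence of weights, with a non-degenerate limit having four moments, forces $\Delta_n\to0$. As a consequence we strengthen a theorem of Dembczak-Ko{\l}odziejczyk and Lytova.
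\end{abstract}

\section{Introduction}

Motivated by sparse block models of amorphous solids, Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} investigated the $n\times n$ matrices
\begin{equation}\label{L}
\Ln=\sum_{\al=1}^m\xi_\al\ya\ya^T.
\end{equation}
Here $\ya\in\R^n$ are independent vectors whose matrices $Q_\al=\E\ya\ya^T$ may differ, and $\xi_\al$ are iid copies of a real variable $\xi$, independent of the vectors. All distributions, as well as $m$, may depend on $n$.

We write $N_{\Ln}$ for the empirical spectral distribution of $\Ln$ and $s_\mu(z)=\int(x-z)^{-1}\mu(dx)$ for the Stieltjes transform of a measure $\mu$. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ and $\|\cdot\|_1$ the operator and trace norms, and by $(\xx,\yy)=\sum_jx_jy_j$ the bilinear pairing on $\C^n$. Put
$$
\tau=\frac1n\Tr,\qquad T=\frac nm\sum_\al Q_\al .
$$
The main theorem of \cite{DL} assumes that
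\begin{equation}\label{old}
\begin{gathered}
\sup_{\|M\|\le1}\max_\al\Var(M\ya,\ya)=o(1),\qquad \max_\al|\Tr Q_\al-1|=o(1),\\
\max_\al\|Q_\al\|=O(n^{-1}),\qquad \tau(T-I)^2=o(1),
\end{gathered}
\end{equation}
that $\frac mn\E|\xi|^p=O(1)$ for $p=2,3,4$, and that the signed measures $\widetilde\sigma_n(dx)=\frac mn\,x\,\p(\xi\in dx)$ have a weak limit $\widetilde\sigma$. It concludes that $N_{\Ln}$ has a limit in probability, whose Stieltjes transform solves
\begin{equation}\label{oldeq}
zf=-1+f\int\frac{\widetilde\sigma(dx)}{1+xf}.
\end{equation}
This leaves open how large the error is, which weights produce a limit, and which conditions on the vectors are needed. We address these three questions.

Most earlier work concerns the regime $m\asymp n$ and, following \cite{MP}, relies on concentration of quadratic forms; see \cite{BZ,PP,Y14}. For iid samples, Yaskov \cite{Y16} and Xie \cite{X} showed that such concentration is also necessary if the limit law is required for projections of the sample. Columns with different covariances are treated in \cite{Yin,MWY}. Louart \cite{Lo} gives quantitative upper bounds for them in the unweighted case, in terms of moments of quadratic forms and of the size and structure of the family $(Q_\al)_\al$. His results include anisotropic limits, which we do not consider. Local laws for a common covariance are proved in \cite{MM}.

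Weights of L\'evy--Khintchine type appear in the matrix models of Benaych-Georges \cite{BG05} and Cabanal-Duvillard \cite{CD} for the Bercovici--Pata bijection \cite{BP}. There the vectors are uniform on the sphere, and in \cite{BC} they are iid with exchangeable coordinates. We know of no earlier two-sided estimate of the error for a general family of vectors.

\medskip
\noindent{\bf Assumption 1.} {\it The vectors $\ya$ in (\ref{L}) have unit length.}
\medskip

Nothing else is required of their distributions; for instance, they may be deterministic. Let $\uu,\vv$ be independent vectors with the averaged law $m^{-1}\sum_\al\mathrm{Law}(\ya)$. Let $P=\mathbf 1_{[0,2]}(T)$ be the spectral projection of $T$, and let $\psi(x)=\min\{|x|,x^2\}$. Define
\begin{equation}\label{Delta}
\Delta_n=\tau\,\psi(T-I)+n\E(P\uu,\vv)^4,\qquad
\delta_n=\frac n{m^2}\sum_\al\|Q_\al\|.
\end{equation}
Under Assumption 1 we have $\delta_n\le n/m$. If also $\|T\|\le2$, then
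$$
\Delta_n=n\E\big[(\uu,\vv)^2+(\uu,\vv)^4\big]-1,
$$
a combination of the first two frame potentials (see \cite{EO}) of the averaged law.

The weights enter through their characteristics
$$
\gamma_n=\frac mn\E\frac{\xi}{1+\xi^2},\qquad
\sigma_n(dx)=\frac mn\,\frac{x^2}{1+x^2}\,\p(\xi\in dx).
$$

\noindent{\bf Assumption 2.} {\it As $n\to\infty$, $\gamma_n\to\gamma\in\R$ and $\sigma_n$ converges weakly to a finite measure $\sigma$.}
\medskip

When $m/n\to\infty$, this is the classical criterion for convergence in law of the sum of $\lfloor m/n\rfloor$ weights. We use three known facts.
\begin{enumerate}
\item[(F1)] For $\gamma\in\R$ and a finite measure $\sigma\ge0$ there is a unique probability measure $\mu_{\gamma,\sigma}$ whose Stieltjes transform satisfies
\begin{equation}\label{eq}
zf=-1+f\Big(\gamma+\int\frac{x-f}{1+xf}\,\sigma(dx)\Big),\qquad z\in\C_+ .
\end{equation}
These measures are exactly the freely infinitely divisible laws \cite{BV}.
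\item[(F2)] The laws $\mu_{\gamma_n,\sigma_n}$ converge weakly to a probability measure if and only if Assumption~2 holds, and then the limit is $\mu_{\gamma,\sigma}$ \cite{BV,BT}.
\item[(F3)] If $r$ is even and $\int x^rd\sigma<\infty$, then $\mu_{\gamma,\sigma}$ has $r$ finite moments. Its free cumulants are $\kappa_1=\gamma+\int x\,d\sigma$ and $\kappa_j=\int x^{j-2}(1+x^2)\,d\sigma$, $2\le j\le r$ \cite{BG06}. In particular its mean is $\kappa_1$, its variance is $\kappa_2$, and for $r\ge4$ its fourth central moment is $\kappa_4+2\kappa_2^2$.
\end{enumerate}
We compare $\E N_{\Ln}$ with $\mu_n:=\mu_{\gamma_n,\sigma_n}$ in the distance
$$
\dist(\mu,\nu)=\sup_{\eta\ge1}|s_\mu(i\eta)-s_\nu(i\eta)|,
$$
which metrizes weak convergence of probability measures. The main result is non-asymptotic.

\begin{theorem}\label{t:1}
Let Assumption 1 hold, let $m,n$ be arbitrary, and let $A\ge2$.

(i) If $\int(1+x^2)^{-1}\mu_n(dx)\ge1/A$, then
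$$
\dist(\E N_{\Ln},\mu_n)\le C(\Delta_n+\delta_n),
$$
where $C$ depends only on $A$. No moments of $\xi$ are required.

(ii) Suppose that for some $p>2$
\begin{equation}\label{mom}
\|T\|\le A,\qquad \frac mn|\E\xi|\le A,\qquad \frac1A\le\frac mn\E\xi^2\le A,\qquad \frac mn\E|\xi|^p\le A .
\end{equation}
Then, with $c,C>0$ depending only on $A$ and $p$,
$$
c\Delta_n-C\delta_n\le\dist(\E N_{\Ln},\mu_n)\le C(\Delta_n+\delta_n).
$$
\end{theorem}

\begin{remark}
The hypothesis of (i) holds with a fixed $A$ whenever $(\mu_n)_n$ is tight, in particular under Assumption 2. For bounded $T$, the anisotropy $T-I$ enters the error quadratically. If all $Q_\al=n^{-1}I$, then $\delta_n=1/m$ and $\Delta_n=n\E(\uu,\vv)^4\ge1/n$. In this case, under (\ref{mom}), the error has the exact order $n\E(\uu,\vv)^4$ as soon as $m/n$ exceeds a constant.
\end{remark}

The next two theorems characterize the admissible weights and vectors.

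\begin{theorem}\label{t:2}
Let Assumption 1 hold and $\Delta_n\to0$. Then $\dist(\E N_{\Ln},\mu_n)\to0$ uniformly over all distributions of $\xi$. Moreover, $N_{\Ln}$ converges in probability to a non-random probability measure if and only if Assumption 2 holds. In that case $N_{\Ln}\to\mu_{\gamma,\sigma}$ almost surely.
\end{theorem}

\begin{theorem}\label{t:3}
Let Assumptions 1 and 2 hold, with $\sigma\ne0$ and $\int x^4d\sigma<\infty$. Suppose that $\delta_n\to0$ or that the $\ya$ are identically distributed. Then $N_{\Ln}\to\mu_{\gamma,\sigma}$ in probability if and only if $\Delta_n\to0$.
\end{theorem}

For such vectors, therefore, the limit theorem for one sequence of weights as in Theorem \ref{t:3} implies it for all sequences satisfying Assumption 2. Our last result is stated in the terms of \cite{DL}, and the vectors need not have unit length.

\begin{theorem}\label{t:4}
Let Assumption 2 hold, and suppose that
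\begin{equation}\label{new}
\begin{gathered}
\sup_{\|M\|\le1}\frac1m\sum_\al\Var(M\ya,\ya)\to0,\\
\frac1m\sum_\al\big((\Tr Q_\al-1)^2+\|Q_\al\|\big)\to0,\qquad \tau|T-I|\to0 .
\end{gathered}
\end{equation}
Then $N_{\Ln}\to\mu_{\gamma,\sigma}$ almost surely.
\end{theorem}

\begin{remark}
Theorem \ref{t:4} contains the main theorem of \cite{DL}. Indeed, (\ref{old}) implies (\ref{new}). Also $\gamma_n=\int(1+x^2)^{-1}d\widetilde\sigma_n$ and $d\sigma_n=x(1+x^2)^{-1}d\widetilde\sigma_n$, so the convergence of $\widetilde\sigma_n$ implies Assumption 2, and (\ref{eq}) becomes (\ref{oldeq}). The bound $O(n^{-1})$ on $\|Q_\al\|$ is relaxed to $o(1)$ on average, the moment conditions on the weights are removed for every growth rate of $m$, and the convergence is almost sure.
\end{remark}

\noindent{\bf Examples.}
1. Take a simple $\ell$-regular graph on $r$ vertices. To each edge $\{j,k\}$ attach the vector $2^{-1/2}(\mathbf e_j-\mathbf e_k)\otimes\vv^{jk}\in\R^{rd}$, where the $\vv^{jk}$ are independent and uniform on the unit sphere of $\R^d$. Fix $c_0>0$, and let $\xi=2$ with probability $c_0d/\ell\le1$ and $\xi=0$ otherwise. For the complete graph, $\Ln$ is the block Laplacian of \cite{PC}, which violates (\ref{old}) and needs a separate proof in \cite{DL}. Here $\mu_n$ is the Marchenko--Pastur law given by $2zf^2+(z+2-c_0)f+1=0$, and $T$ is the normalized graph Laplacian tensored with $I_d$. Counting equal and adjacent edges gives
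$$
\Delta_n=\frac1\ell+\frac{3(\ell+7)}{4\ell(d+2)},\qquad\delta_n=\frac2\ell .
$$
So the error is $O(1/d)$ on every such graph, and it has the exact order $1/d$ once $\ell/d$ exceeds a constant depending on $c_0$.

2. Let $(\ya)_\al$ be a deterministic unit-norm tight frame, that is, $T=I$. Then $\Delta_n\le n/m+\max_{\al\ne\beta}(\ya,\yy_\beta)^2$. Theorem \ref{t:2} applies whenever this bound tends to zero, although $\|Q_\al\|=1$.

3. The moment conditions in Theorems \ref{t:1}(ii) and \ref{t:3} cannot be dropped altogether. Let $\ya$ be uniform on the coordinate vectors, let $m/n\to\infty$, and let $m\xi/n$ be standard Cauchy. Then $\Delta_n=1$ and $\delta_n=1/m$, yet both $\mu_n$ and the spectral distribution of the diagonal matrix $\Ln$ tend to the Cauchy law. This property of Cauchy weights was observed in \cite{BC}.

4. The term $\delta_n$ cannot be omitted from the lower bound. Let $m=n$ and $\xi=1$, and fix a typical realization of a uniform sample from the sphere as $(\ya)_\al$. Then $\Ln=T$ obeys the Marchenko--Pastur law. So the error tends to zero, while $\Delta_n\not\to0$ and $\delta_n=1$.
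\medskip

Sections \ref{s:up} and \ref{s:low} prove the two parts of Theorem \ref{t:1}. Theorems \ref{t:2} and \ref{t:3} are derived in Section \ref{s:lim}, and Theorem \ref{t:4} in Section \ref{s:old}.

\section{Proof of Theorem \ref{t:1}(i)}\label{s:up}

We keep each summand of $\Ln$ with probability $t\in[0,1]$ and move the spectral parameter so that the predicted Stieltjes transform stays constant. This is the method of characteristics, familiar for Wigner matrices (see, e.g., \cite{SW}). It suits heavy tails because a rank-one perturbation of any size changes the resolvent by a bounded amount. Lemmas \ref{l:four} and \ref{l:rem} are preparatory, Lemma \ref{l:flow} controls quadratic forms of the resolvent, and Lemma \ref{l:mean} controls its trace.

In this section and the next we allow $|\ya|\le1$ unless stated otherwise, since we shall project the vectors. Let $s_n$ and $f_n$ be the Stieltjes transforms of $N_{\Ln}$ and $\mu_n$. Write $\delta=\delta_n$ and
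\begin{gather*}
B=T-I,\quad a=\tau B^2,\quad b=1-\tau T=\E(1-|\uu|^2),\quad q=n\E(\uu,\vv)^4,\quad e=b+\delta,\\
\langle\varphi\rangle=\frac mn\E\varphi(\xi),\quad \phi_w(x)=\frac x{1+xw},\quad R(w)=\langle\phi_w\rangle,\quad
\omega=\sigma_n(\R),\quad\eps=|\gamma_n|+\omega .
\end{gather*}
The bracket always acts on the variable $x$. We have $R(i)=\gamma_n-i\omega$ and
\begin{equation}\label{diff}
\phi_g-\phi_f=-(g-f)\phi_g\phi_f .
\end{equation}
Equation (\ref{eq}) for $f=f_n(z)$ reads
\begin{equation}\label{eqR}
-1/f+R(f)=z .
\end{equation}
Since $\Im R(f)=-\Im f\,\langle|\phi_f|^2\rangle$, every solution $f\in\C_+$ of (\ref{eqR}) satisfies
\begin{equation}\label{contr}
|f|^2\langle|\phi_f|^2\rangle<1 .
\end{equation}
Two distinct solutions $f,g\in\C_+$ would give $fg\langle\phi_f\phi_g\rangle=1$, contradicting (\ref{contr}) and the Schwarz inequality. So the solution is unique for each $z$.

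Until the end of the proof of Lemma \ref{l:mean} we fix $z$, put $f=f_n(z)$, and suppose that
\begin{equation}\label{stand}
\Im z\ge1/A,\qquad\Im f\ge1/A,\qquad\eps\le A,\qquad\|T\|\le A .
\end{equation}
All constants depend only on $A$. If $w\in\C_+$ and $|w|\le A$, then $|\phi_w(x)|\le1/\Im w$ for all $x$, and $|\phi_w(x)|\le2|x|$ for $|x|\le1/(2A)$. Hence
\begin{equation}\label{phi}
|\phi_w(x)|\,\Im w\le C\min\{|x|,1\}.
\end{equation}
With (\ref{diff}), this gives $|R(f)-R(i)|\le C\omega$ and $|R(f)|\le C\eps$.

Let $\chi_\al$ be independent $0/1$ variables with mean $t$, independent of everything else. Set
$$
L_t=\sum_\al\chi_\al\xi_\al\ya\ya^T,\qquad z_t=z-(1-t)R(f),\qquad G=(L_t-z_t)^{-1}.
$$
Then $\Im z_t\ge\Im z$. By (\ref{eqR}), $G=fI$ at $t=0$, while $G=(\Ln-z)^{-1}$ at $t=1$.

Let $\beta$ be an independent uniform index in $\{1,\dots,m\}$. We realize $\vv$ as $\yy'_\beta$, where $(\yy'_\al)_\al$ is an independent copy of $(\ya)_\al$, and take $\uu$ independent of all these variables. Thus $G,\uu,\vv$ are independent. Let $\hL$ be $L_t$ without its $\beta$-th term, and put
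\begin{gather*}
\hG=(\hL-z_t)^{-1},\qquad D=G-\hG,\qquad g=(\hG\vv,\vv),\qquad \Omega=\{\Im g\ge1/(2A)\},\\
h=(G\uu,\uu)-f,\qquad\hh=(\hG\uu,\uu)-f,\qquad k=(G\uu,\vv),\qquad\hk=(\hG\uu,\vv).
\end{gather*}
The matrices $G,\hG,D$ and the scalars $g,h,\hh,k,\hk$ are bounded by $C$. Differentiating the product law of $(\chi_\al)_\al$ gives, for bounded $F$,
\begin{equation}\label{gen}
\frac d{dt}\E F(L_t)=n\E\big\langle F(\hL+x\vv\vv^T)-F(\hL)\big\rangle .
\end{equation}
We combine this with the rank-one formula
\begin{equation}\label{rank}
(\hL+x\vv\vv^T-z_t)^{-1}-\hG=-\phi_g(x)\,\hG\vv\vv^T\hG .
\end{equation}
If $\vv=0$, products containing $\hG\vv$ are read as zero. Since $|\hG\vv|^2=\Im g/\Im z_t$, (\ref{diff}) and (\ref{phi}) yield
\begin{align}
|\phi_g(x)|\,|\hG\vv|^2&\le C\min\{|x|,1\},&|R(g)-R(f)|\,|\hG\vv|^2&\le C\omega&&\text{always},\label{bad}\\
|\phi_g(x)|&\le C\min\{|x|,1\},&|R(g)-R(f)|&\le C\omega|g-f|&&\text{on }\Omega.\label{good}
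\end{align}

The first lemma replaces concentration of quadratic forms. It is in the spirit of the bounds on crossing terms in \cite{Tr,BBH}.

\begin{lemma}[Fourth moments]\label{l:four}
If $M$ is a random normal matrix independent of $(\uu,\vv)$ and $\|M\|\le K$, then
$n\E|(M\uu,\vv)|^4\le K^2\|\E M^*M\|\,q$.
\end{lemma}
\begin{proof}
Put $H=\E(\uu\uu^T\otimes\uu\uu^T)$ and $M_2=M\otimes M$, so that $q=n\Tr H^2$. For fixed $M$, the Schwarz inequality and normality give
$$
\E_{\uu,\vv}|(M\uu,\vv)|^4=\Tr HM_2HM_2^*\le\Tr H^2M_2^*M_2\le K^2\Tr H^2(M^*M\otimes I).
$$
It remains to average over $M$.
\end{proof}

Below, $w^\#$ denotes either $w$ or $\overline w$.

\begin{lemma}[Removing one summand]\label{l:rem}
Each of the following quantities is at most $C\delta$:
\begin{gather*}
\E|D\vv|^2,\qquad|\E(D\vv,\vv)|,\qquad n\E|(D\uu,\vv)|^2,\qquad n\E|(D\uu,\uu)\hk|^2,\\
n|\E(D\uu,\uu)^\#\hk^2|,\qquad\|\E(G\vv\vv^TG-\hG\vv\vv^T\hG)\|_1 .
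\end{gather*}
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given $(\beta,\hL)$. Under this conditioning $D,\uu,\vv$ are independent and $\E'\vv\vv^T=Q_\beta$. Apply (\ref{rank}) and (\ref{bad}) with $\yy_\beta$ in place of $\vv$, and integrate over $\xi_\beta$ first. This gives
$$
\|\E'D\|_1+\E'\|D\|_1^2\le Cn/m .
$$
For a fixed matrix $M$, the singular value decomposition gives $n\E|(M\uu,\uu)|\le A\|M\|_1$. Also $\E_\vv|(\xx,\vv)|^2\le\|Q_\beta\||\xx|^2$ for fixed $\xx$ and $\beta$, so that $\E_\vv|\hk|^2\le C\|Q_\beta\|$.

Consequently the first, third and fourth quantities are at most $C\E(\|Q_\beta\|\,\|D\|_1^2)$. The second and fifth are at most $C\E(\|Q_\beta\|\,\|\E'D\|_1)$. The sixth equals $\|\E(DQ_\beta\hG+\hG Q_\beta D+DQ_\beta D)\|_1$ and is bounded by the sum of these two expressions. Finally, $\delta=\frac nm\E\|Q_\beta\|$.
\end{proof}

\begin{lemma}[Estimates along a characteristic]\label{l:flow}
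Let $W=\omega q+\eps^2a+e$ and $U=\tau B(\E G-f)$. For $t\in[0,1]$,
\begin{align}
&\E|h|^2+\E|g-f|^2+\p(\Omega^c)\le CW,\label{V}\\
&\frac d{dt}\E h^2=n\E\big[\mathbf 1_\Omega\langle\phi_g^2\rangle\hk^4\big]+O\big(\eps\sqrt{aW}+\eps W\big),\label{h2}\\
&\frac d{dt}U=-R(f)\,\E\tau(BGBG)+O\big(\omega\sqrt{aW}+\omega W+\delta\big).\label{U}
\end{align}
\end{lemma}
\begin{proof}
Put $V=\E|h|^2$. The variable $(G\vv,\vv)-f$ has the law of $h$, and $|g-f|\ge1/(2A)$ on $\Omega^c$. So Lemma \ref{l:rem} gives
\begin{equation}\label{aux1}
\E|g-f|^2+\p(\Omega^c)\le C(V+\delta).
\end{equation}
Integration over $\vv$ gives $n\E|hk|^2\le CV$. We have $\hk=k-(D\uu,\vv)$ and $\hh\hk=hk-h(D\uu,\vv)-(D\uu,\uu)\hk$. Hence, by Lemmas \ref{l:four} and \ref{l:rem},
\begin{equation}\label{aux2}
n\E|\hh\hk|^2\le C(V+\delta),\qquad n\E|\hk|^4\le C(q+\delta).
\end{equation}
We shall also use that $g$ does not depend on $\uu$, and that
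\begin{equation}\label{aux3}
|\hk|\le|\hG\vv|,\qquad n\E_\uu|\hk|^2\le A|\hG\vv|^2 .
\end{equation}

By (\ref{gen}), (\ref{rank}) and $dz_t/dt=R(f)$,
\begin{equation}\label{two}
\frac{dV}{dt}=2\Re J+n\E\langle|\phi_g|^2\rangle|\hk|^4,\qquad
\frac d{dt}\E h^2=2J+n\E\langle\phi_g^2\rangle\hk^4 .
\end{equation}
Here $J=R(f)\E h^\#(G^2\uu,\uu)-n\E\hh^\#R(g)\hk^2$, where $\#$ is conjugation in the first equation and the identity in the second. Since $n\E[k^2\mid G,\uu]=(GTG\uu,\uu)$, we can write $J=J_1+J_2+J_3$ with
\begin{gather*}
J_1=-R(f)\,\E h^\#(GBG\uu,\uu),\qquad
J_2=R(f)\,n\E\big[h^\#(k^2-\hk^2)+(D\uu,\uu)^\#\hk^2\big],\\
J_3=-n\E\,\hh^\#(R(g)-R(f))\hk^2 .
\end{gather*}
As $\E|BG\uu|^2\le Ca$, we have $|J_1|\le C\eps\sqrt{aV}$. Next, $|h||k^2-\hk^2|\le|hk|^2+C|(D\uu,\vv)|^2$, so Lemma \ref{l:rem} gives $|J_2|\le C\eps(V+\delta)$.

For $J_3$ we use (\ref{good}) on $\Omega$, and (\ref{bad}) together with (\ref{aux3}) on $\Omega^c$. This gives
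$$
|J_3|\le C\omega\big(n\E|\hh\hk|^2+n\E|g-f|^2|\hk|^2+\p(\Omega^c)\big)\le C\omega(V+\delta).
$$
In the same way,
$$
n\E\mathbf 1_\Omega\langle|\phi_g|^2\rangle|\hk|^4\le C\omega(q+\delta),\qquad
n\E\mathbf 1_{\Omega^c}\langle|\phi_g|^2\rangle|\hk|^4\le C\omega\p(\Omega^c)\le C\omega(V+\delta).
$$
Thus $dV/dt\le C(V+W)$. At $t=0$ we have $V=|f|^2\E(1-|\uu|^2)^2\le Cb$. Gronwall's inequality and (\ref{aux1}) prove (\ref{V}). The same bounds in the second equation of (\ref{two}) prove (\ref{h2}).

Finally, $\frac d{dt}\E G=R(f)\E G^2-n\E R(g)\hG\vv\vv^T\hG$. By the last bound of Lemma \ref{l:rem}, for $M\in\{I,B\}$,
\begin{equation}\label{M}
\frac d{dt}\tau(M\E G)=-R(f)\,\E\tau(MGBG)-\E(R(g)-R(f))(M\hG\vv,\hG\vv)+O(\delta).
\end{equation}
Take $M=B$. Since $\E|B\hG\vv|^2\le C(a+\delta)$, the event $\Omega$ contributes at most $C\omega\sqrt{W(a+\delta)}$ to the second term. The event $\Omega^c$ contributes at most $C\omega W$. This proves (\ref{U}).
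\end{proof}

\begin{lemma}[The mean trace]\label{l:mean}
Under (\ref{stand}), $|\E s_n(z)-f_n(z)|\le C\Lambda$, where $\Lambda=a+q+e$.
\end{lemma}
\begin{proof}
We have $W\le C\Lambda$, and $U=0$ at $t=0$. So Lemma \ref{l:flow} gives
\begin{equation}\label{Lam}
\E|g-f|^2+|U|\le C\Lambda .
\end{equation}
We need the same estimate for derivatives in the spectral parameter. Fix $t$, and let $f^{(t)}$ be the Stieltjes transform of $\mu_{t\gamma_n,t\sigma_n}$, the law associated with the weights $\chi_\al\xi_\al$. Since $-1/f+tR(f)=z_t$, uniqueness gives $f^{(t)}(z_t)=f$.

By Harnack's inequality, $\Im f^{(t)}(\zeta)\ge1/(3A)$ for $|\zeta-z_t|\le1/(2A)$. We may therefore apply (\ref{Lam}), at time $1$ and with $3A$ in place of $A$, to the weights $\chi_\al\xi_\al$ and to any such $\zeta$. We obtain
$$
\E\big|((\hL-\zeta)^{-1}\vv,\vv)-f^{(t)}(\zeta)\big|^2+\big|\tau B\big(\E(L_t-\zeta)^{-1}-f^{(t)}(\zeta)\big)\big|\le C\Lambda .
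$$
Put $g'=(\hG^2\vv,\vv)$ and $f'=(f^{(t)})'(z_t)$. Cauchy's formula and $\tau B=-b$ give
\begin{equation}\label{der}
\E|g'-f'|^2+|\tau(B\E G^2)|\le C\Lambda .
\end{equation}

Let $S=\E\tau G-f$. By (\ref{M}) with $M=I$ and (\ref{der}),
$$
\frac{dS}{dt}=-\E(R(g)-R(f))g'+O(\Lambda).
$$
Identity (\ref{diff}) gives $R(g)-R(f)=-(g-f)\langle\phi_f^2\rangle+(g-f)^2\langle\phi_f^2\phi_g\rangle$, and $|\phi_gg'|\le C$ by (\ref{bad}). Therefore, by (\ref{Lam}) and (\ref{der}),
$$
\frac{dS}{dt}=\langle\phi_f^2\rangle\E(g-f)g'+O(\Lambda)=\langle\phi_f^2\rangle f'\,\E(g-f)+O(\Lambda).
$$
By Lemma \ref{l:rem},
\begin{equation}\label{Eg}
\E(g-f)=\tau(T\E G)-f+O(\delta)=S+U+O(e).
\end{equation}
Hence $|dS/dt|\le C(|S|+\Lambda)$. Since $S=0$ at $t=0$, Gronwall's inequality finishes the proof.
\end{proof}

We now return to unit vectors with arbitrary $T$. We claim that for every $\eta>0$
\begin{equation}\label{key}
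\eta\,\Im f_n(i\eta)\ge\frac1A\quad\Longrightarrow\quad
\eta|\E s_n(i\eta)-f_n(i\eta)|\le C_A\min\{\Delta_n+\delta_n,\ \Delta_n^{1/7}\}.
\end{equation}
The function $\eta\,\Im f_n(i\eta)=\int\eta^2(x^2+\eta^2)^{-1}d\mu_n$ is non-decreasing, so (\ref{key}) implies Theorem \ref{t:1}(i). The second bound in (\ref{key}) will be used in Section \ref{s:lim}.

Dividing the weights by $\eta$ dilates both $N_{\Ln}$ and $\mu_n$ by $1/\eta$, so we may take $\eta=1$. Let $f=f_n(i)$. Then $1/A\le\Im f\le|f|\le1$, and (\ref{contr}) gives $\omega\le2A^2$. Also $|R(f)|\le1+A$ by (\ref{eqR}), and $|R(i)-R(f)|\le C\omega$ by (\ref{diff}) and (\ref{phi}). Thus $\eps\le C$.

Replace $\ya$ by $P\ya$. The new matrix $T$ has norm at most $2$, and the new parameters satisfy
$$
a+q\le\Delta_n,\qquad b\le2\Delta_n,\qquad\delta\le\delta_n .
$$
The matrix $\Ln$ changes by a matrix of rank at most $2\Tr(I-P)\le2n\Delta_n$. Each symmetric rank-one perturbation changes $s_n(i)$ by at most $1/n$. Lemma \ref{l:mean} therefore bounds $|\E s_n(i)-f|$ by $C(\Delta_n+\delta)$, which is the first bound in (\ref{key}).

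For the second, note that $\|PQ_\al P\|^2\le\Tr(PQ_\al P)^2=\E(P\ya,\yy'_\al)^2$. Keeping only the diagonal terms in $q$ and using Jensen's inequality, we get
$$
q\ge\frac n{m^2}\sum_\al\|PQ_\al P\|^4\ge(m/n)^3\delta^4 .
$$
If $m/n\ge\Delta_n^{1/7}$, it follows that $\delta\le\Delta_n^{1/7}$. This suffices, because $\Delta_n\le\tau|T-I|+\tau(PT)^2\le4$. If $m/n<\Delta_n^{1/7}$, we use instead $|s_n(i)-i|\le m/n$ and $|f-i|=|fR(f)|\le Am/n$. This proves (\ref{key}). \qed

\section{Proof of Theorem \ref{t:1}(ii)}\label{s:low}

By (F3) and (\ref{mom}), the second moment of $\mu_n$ is at most $A+A^2$. So the upper bound follows from part (i) and Jensen's inequality. For unit vectors $e=\delta_n$, and $\Delta_n\le a+q$ by Lemma \ref{l:four} with $M=P$. Hence the lower bound follows from the next lemma.

\begin{lemma}[Lower bound]\label{l:low}
If $|\ya|\le1$ and (\ref{mom}) holds, then
$$
a+q\le C\big(\dist(\E N_{\Ln},\mu_n)+e\big),
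$$
where $C$ depends only on $A$ and $p$.
\end{lemma}
\begin{proof}
We compute the leading term of $\E s_n-f_n$ at a distant point $i/\lambda$, with a remainder that is small relative to $a+q$. We may assume $p\le5/2$, at the cost of doubling $A$.

Multiply the weights by a small $\lambda>0$ and take $z=i$. The notation of Section \ref{s:up} now refers to the rescaled weights. Constants do not depend on $\lambda$ unless indicated. Put
$$
c_1=\langle x\rangle=O(\lambda),\qquad c_2=\langle x^2\rangle\asymp\lambda^2,\qquad\theta=\lambda^{p-2}\ge\lambda^{1/2}.
$$
Then
\begin{equation}\label{tail}
\langle x^2\min\{|x|,1\}\rangle\le\langle|x|^p\rangle\le C\theta c_2 .
\end{equation}
Hence $\omega\asymp c_2$ and $\eps\asymp|c_1|+c_2=O(\lambda)$. By (F3), $|f-i|\le(c_1^2+c_2)^{1/2}=O(\lambda)$, so (\ref{stand}) holds for small $\lambda$.

Using $(1+xw)^{-1}=1-w\phi_w(x)$, (\ref{phi}) and (\ref{tail}), we find
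\begin{equation}\label{exp}
\begin{gathered}
R(f)=c_1-ic_2+O(\theta c_2),\qquad
\rho:=\Big\langle\frac x{(1+xf)^2}\Big\rangle=c_1-2ic_2+O(\theta c_2),\\
\langle\phi_g^2\rangle=c_2+O(\theta c_2)\quad\text{on }\Omega .
\end{gathered}
\end{equation}
Let $\Gamma=\eps^2a+c_2^2q$, and write $X\approx Y$ if $|X-Y|\le C\theta\Gamma+C_\lambda e$. We have $c_2W\le C(\Gamma+e)$ and $\eps c_2\sqrt{aW}\le\sqrt{c_2}\,(\eps^2a+c_2W)$. It follows that
\begin{equation}\label{negl}
\theta c_2W+\eps c_2W+\eps c_2\sqrt{aW}+c_2\sqrt{W\delta}\approx0 .
\end{equation}

\emph{Step 1: an equation for $S=\E\tau G-f$ at $t=1$.}
The resolvent identity and (\ref{rank}) give $1+i\E\tau G=\E\langle xg/(1+xg)\rangle$, while $1+if=\langle xf/(1+xf)\rangle$. Subtracting,
$$
iS=\rho\,\E(g-f)-\E(g-f)^2\Big\langle\frac{x^2}{(1+xf)^2(1+xg)}\Big\rangle .
$$
At $t=1$ we have $|g|^2\le|\hG\vv|^2=\Im g$. Hence $|g/(1+xg)|\le1$, that is, $|(1+xg)^{-1}-1|\le|x|$. Also $|1+xf|^{-1}\le C/(1+|x|)$. By (\ref{tail}), the last bracket is therefore $c_2+O(\theta c_2)$, both on and off $\Omega$.

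By Lemma \ref{l:rem} and (\ref{V}), $\E(g-f)^2=\E h^2+O(\sqrt{W\delta})$. Together with (\ref{Eg}) and (\ref{negl}), this gives
\begin{equation}\label{S1}
(i-\rho)S\approx\rho U-c_2\E h^2\qquad(t=1).
\end{equation}

\emph{Step 2: the term $\rho U$.}
For all $t$ we have $G-i=-iG(L_t-z_t+i)$ and $z_t=i+O(\lambda)$. By independence, $\E L_t^2\le c_1^2T^2+c_2T$. Thus
\begin{equation}\label{Gi}
\|\E(G-i)^*(G-i)\|\le C\lambda^2 .
\end{equation}
Since $BGBG+B^2=B(G-i)BG+iB^2(G-i)$, the Schwarz inequality gives $\E\tau(BGBG)=-a+O(\lambda a)$. Integrate (\ref{U}) over $t\in[0,1]$ and use (\ref{exp}), (\ref{negl}) and $|\rho|\le C\eps$. At $t=1$ we obtain
\begin{equation}\label{S2}
\rho U\approx(c_1-2ic_2)(c_1-ic_2)\,a .
\end{equation}

\emph{Step 3: the term $c_2\E h^2$.}
Write $\hk=i(\uu,\vv)+r$, where $r=((G-i)\uu,\vv)-(D\uu,\vv)$. Lemmas \ref{l:four} and \ref{l:rem} and (\ref{Gi}) give $n\E|r|^4\le C(\lambda^2q+\delta)$. By Young's inequality,
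$$
|\hk^4-(\uu,\vv)^4|\le C\big(\theta(\uu,\vv)^4+\theta^{-3}|r|^4\big).
$$
As $\lambda^2\le\theta^4$, we get $n\E\hk^4=q+O(\theta q+\theta^{-3}\delta)$. Moreover, $n\E\mathbf 1_{\Omega^c}|\hk|^4\le CW$ by (\ref{aux3}) and (\ref{V}). Now integrate (\ref{h2}), starting from $\E h^2=O(b)$ at $t=0$. By (\ref{aux2}), (\ref{exp}) and (\ref{negl}), at $t=1$
\begin{equation}\label{S3}
c_2\E h^2\approx c_2^2q .
\end{equation}

\emph{Step 4: conclusion.}
Put $X=c_1^2a$ and $Y=c_2^2(2a+q)$, so that $\Gamma\le C(X+Y)$. By (\ref{S1}), (\ref{S2}) and (\ref{S3}),
$$
(i-\rho)S\approx X-Y-3ic_1c_2a .
$$
Let $d_n=\dist(\E N_{\Ln},\mu_n)$ for the original weights. Then $|S|\le d_n/\lambda$, and taking real parts gives
$$
|X-Y|\le C\theta(X+Y)+C_\lambda(d_n+e).
$$
The same argument with $\lambda/2$ in place of $\lambda$ gives this bound for $|X/4-Y/16|$ as well. But $X+Y\le C(|X-Y|+|X/4-Y/16|)$. Fixing $\lambda=\lambda(A,p)$ small enough, we conclude that $X+Y\le C(d_n+e)$. Since $c_2\asymp\lambda^2$, the lemma follows.
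\end{proof}

\section{Proofs of Theorems \ref{t:2} and \ref{t:3}}\label{s:lim}

The first lemma is the usual martingale argument. It does not need Assumption 1.

\begin{lemma}[Self-averaging]\label{l:conc}
If $\sigma_n(\R)$ and $m^{-1}\sum_\al\E|\ya|^4$ are bounded and $\E N_{\Ln}$ converges weakly to a probability measure $\mu$, then $N_{\Ln}\to\mu$ almost surely.
\end{lemma}
\begin{proof}
Fix $\eta\ge1$. By (\ref{rank}) and (\ref{bad}), deleting the $\al$-th summand changes $s_n(i\eta)$ by at most $Cn^{-1}\min\{|\xi_\al||\ya|^2,1\}$. Reveal the summands one at a time. The resulting martingale has increments bounded by $C/n$, and its total conditional variance is at most
$$
\frac C{n^2}\,\E\min\{\xi^2,1\}\sum_\al\E(1+|\ya|^4)\le\frac Cn .
$$
Freedman's inequality \cite{Fr} states that a real martingale with increments bounded by $K$ and total conditional variance at most $v$ deviates by more than $x$ with probability at most $2\exp(-x^2/(2v+2Kx))$. Hence $\p(|s_n(i\eta)-\E s_n(i\eta)|>x)\le4\exp(-cnx^2)$ for $0<x\le1$. By the Borel--Cantelli lemma, almost surely $s_n(i\eta)\to s_\mu(i\eta)$ for all rational $\eta\ge1$. This implies weak convergence.
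\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Fix $A\ge2$ and $\eta\ge1$. If $\eta\,\Im f_n(i\eta)\ge1/A$, then (\ref{key}) applies directly. Otherwise choose $\eta'>\eta$ with $\eta'\Im f_n(i\eta')=1/A$. By monotonicity and (\ref{key}),
$$
\eta\,\Im\E s_n(i\eta)\le\eta'\,\Im\E s_n(i\eta')\le A^{-1}+C_A\Delta_n^{1/7}.
$$
Every probability measure $\mu$ satisfies $|\eta s_\mu(i\eta)|^2\le\eta\,\Im s_\mu(i\eta)$. Combining the two cases,
$$
\dist(\E N_{\Ln},\mu_n)\le C_A\Delta_n^{1/7}+2\big(A^{-1}+C_A\Delta_n^{1/7}\big)^{1/2}
$$
for every distribution of $\xi$. Letting $n\to\infty$ and then $A\to\infty$ proves the first assertion.

If $N_{\Ln}$ converges in probability to a non-random probability measure, then $\E N_{\Ln}$ converges to it. So does $\mu_n$, and (F2) gives Assumption 2. Conversely, Assumption 2 gives $\E N_{\Ln}\to\mu_{\gamma,\sigma}$, and Lemma \ref{l:conc} applies.
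\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
Sufficiency is part of Theorem \ref{t:2}. For necessity, suppose that $\E N_{\Ln}\to\mu=\mu_{\gamma,\sigma}$, and let $\kappa_j$ be as in (F3). Note that $\kappa_2>0$ and that $m/n\ge\sigma_n(\R)$ is bounded below for large $n$. Since $\|T\|$ may be unbounded, Lemma \ref{l:low} is not yet available. We first prove that
\begin{equation}\label{iso}
\tau|T-I|\to0
\end{equation}
by computing four moments of compressions of $\Ln$. Related moment formulas for random subframes appear in \cite{HZG}.

\emph{Step 1: truncation.}
Replace $\xi$ by $\xi\mathbf 1_{|\xi|\le K_n}$, where $K_n\to\infty$ so slowly that $\int_{|x|\le K_n}x^4d\sigma_n\to\int x^4d\sigma$. By tightness of $(\sigma_n)_n$, this changes $\Ln$ by a matrix of expected rank $o(n)$ and preserves Assumption 2. Now
\begin{equation}\label{ui}
\langle x^j\rangle\to\kappa_j\quad(1\le j\le4),\qquad
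\lim_{K'\to\infty}\limsup_{n\to\infty}\langle x^4\mathbf 1_{|x|>K'}\rangle=0 .
\end{equation}
If $\kappa_1=0$, we also center the weights, for the proof of (\ref{iso}) only. This changes $\Ln$ by a matrix of trace norm $n|\langle x\rangle|=o(n)$. It preserves (\ref{ui}), because $\frac mn|\E\xi|^j\to0$ for $j\ge1$.

\emph{Step 2: moments of compressions.}
For $K\ge2$ let $P_K=\mathbf 1_{[0,K]}(T)$ and $\Ln^K=P_K\Ln P_K$. Write $o_*(1)$ for any quantity with $\lim_{K}\limsup_n|\cdot|=0$. We claim that
\begin{equation}\label{momK}
\E\tau(\Ln^K)^j=\int x^jd\mu+o_*(1),\qquad1\le j\le4 .
\end{equation}
Put $\|X\|_{L^r}=(\E\tau|X|^r)^{1/r}$. For independent centered symmetric matrices $X_\al$ and $r\ge2$, the noncommutative Rosenthal inequality \cite{JX} gives
$$
\Big\|\sum_\al X_\al\Big\|_{L^r}\le C_r\Big(\Big\|\sum_\al\E X_\al^2\Big\|^{1/2}+\Big(\sum_\al\|X_\al\|_{L^r}^r\Big)^{1/r}\Big).
$$
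So for any distribution of the weights,
$$
\|\Ln^K\|_{L^r}\le C_{r,K}\big(|\langle x\rangle|+\langle x^2\rangle^{1/2}+\langle|x|^r\rangle^{1/r}\big).
$$
Split the weights at a level $K'$. The small weights contribute a matrix bounded in $L^6$. By (\ref{ui}), the $L^4$ norm of the remaining part tends to zero as $n\to\infty$ and then $K'\to\infty$. The $\ell^4$ distance between ordered spectra is at most the Schatten $4$-norm of the difference of the matrices. Hence, for fixed $K$, the function $x^4$ is uniformly integrable with respect to the measures $\E N_{\Ln^K}$.

Let $\mu^K$ be any limit point of these measures. Its Kolmogorov distance to $\mu$ is at most $2/K$, since $\tau(I-P_K)\le1/K$. Compression does not increase singular values, so $\mu^K(|x|>s)\le\mu(|x|>s)$ for all $s>0$. Therefore the first four moments of $\mu^K$ tend to those of $\mu$ as $K\to\infty$. This proves (\ref{momK}).

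\emph{Step 3: isotropy.}
Let $\ww=P_K\uu$ and $\delta^K=nm^{-2}\sum_\al\|P_KQ_\al P_K\|$. Then $\delta^K\le\delta_n$, and $\delta^K\le K/m$ for identically distributed vectors. In either case $\delta^K\to0$ for fixed $K$.

If $\kappa_1\ne0$, put $\widetilde T=n\E\ww\ww^T$. Direct expansion gives
$$
\E\tau\Ln^K=\langle x\rangle\E|\ww|^2,\qquad
\E\tau(\Ln^K)^2=\langle x^2\rangle\E|\ww|^4+\langle x\rangle^2\big(\tau\widetilde T^2+O(\delta^K)\big).
$$
If $\kappa_1=0$, put $\widetilde T=n\E|\ww|^2\ww\ww^T$. Since the weights are centered,
\begin{gather*}
\E\tau(\Ln^K)^2=\langle x^2\rangle\E|\ww|^4,\\
\E\tau(\Ln^K)^4=\langle x^4\rangle\E|\ww|^8+\langle x^2\rangle^2\big(2\tau\widetilde T^2+n\E(P_K\uu,\vv)^4+O(\delta^K)\big).
\end{gather*}
The terms $O(\delta^K)$ account for coinciding indices. Compare these identities with (\ref{momK}) and (F3). In each case the first identity gives $\E|\ww|^2=1+o_*(1)$, because $|\ww|\le1$. The second then gives $\tau\widetilde T^2\le1+o_*(1)$. As $0\le\widetilde T\le T$ and $\tau\widetilde T=1+o_*(1)$,
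$$
\tau|T-I|\le\tau(T-\widetilde T)+\big(\tau(\widetilde T-I)^2\big)^{1/2}=o_*(1).
$$
The left-hand side does not depend on $K$, so (\ref{iso}) follows.

\emph{Step 4: conclusion.}
By (\ref{iso}), $\tau(I-P)\to0$ and $\tau T(I-P)\to0$. So $\E N_{P\Ln P}$ and $\mu_n$ both tend to $\mu$, and $e\to0$ for the vectors $P\ya$. Apply Lemma \ref{l:low} with $p=4$ to these vectors and the truncated weights. It gives $n\E(P\uu,\vv)^4\to0$. Together with (\ref{iso}), this shows that $\Delta_n\to0$.
\end{proof}

\section{Proof of Theorem \ref{t:4}}\label{s:old}

Let $\xx_\al=\ya/|\ya|$, with any fixed unit vector used when $\ya=0$. We first show that $\Delta_n\to0$ for the family $(\xx_\al)_\al$. Let $T'$ and $P$ be its averaged matrix and its spectral projection, and let $\beta$ be an independent uniform index.

By (\ref{new}) with $M=I$, we have $\E(|\yy_\beta|^2-1)^2\to0$. Hence $\tau|T'-I|\to0$. The vectors $\ww_\al=P\xx_\al$ then satisfy $\E|\xx_\beta-\ww_\beta|^2=\tau T'(I-P)\to0$, and so $\E\|\ww_\beta\ww_\beta^T-\yy_\beta\yy_\beta^T\|_1\to0$. With $Q'_\al=\E\ww_\al\ww_\al^T$, conditions (\ref{new}) imply
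\begin{equation}\label{weak}
\E\|Q'_\beta\|\to0,\qquad
\sup_{\|M\|\le1}\E\big|(M\ww_\beta,\ww_\beta)-\Tr MQ'_\beta\big|\to0 .
\end{equation}
Note also that $n\E\ww_\beta\ww_\beta^T\le2I$.

Take independent copies $\ww^1,\dots,\ww^n$ of $\ww_\beta$ and independent symmetric signs $\epsilon_j$. Put
$$
M=\sum_{j=1}^n\epsilon_j\ww^j\ww^{jT},\qquad
X=(M\ww_\beta,\ww_\beta)=\sum_{j=1}^n\epsilon_j(\ww^j,\ww_\beta)^2 .
$$
Since $\E\tau M^2\le1$, the part $M'=M\mathbf 1_{|M|>K}$ satisfies $\E(|M'|\ww_\beta,\ww_\beta)\le2/K$. Applying (\ref{weak}) to $M-M'$, conditionally on $M$, we get
$$
\E|X-\Tr MQ'_\beta|\le4/K+K\,o(1).
$$
Moreover, $\E(\Tr MQ'_\beta)^2=n\E(Q'_\beta\ww^1,\ww^1)^2\le2\E\|Q'_\beta\|\to0$. Therefore $\E|X|\to0$.

Given $\ww_\beta$, the variable $X$ is a sum of independent symmetric terms bounded by $1$, with total variance at most $2$. Thus $\E X^4\le14$, and consequently $n\E(\ww^1,\ww_\beta)^4=\E X^2\to0$. This proves that $\Delta_n\to0$. By Theorem \ref{t:2}, the mean spectral distribution of $\Ln'=\sum_\al\xi_\al\xx_\al\xx_\al^T$ tends to $\mu_{\gamma,\sigma}$.

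It remains to compare $\Ln$ with $\Ln'$. For $K\ge1$, the terms of $\Ln-\Ln'$ with $|\xi_\al|>K$ have expected total rank at most $2n\sigma_n(|x|>K)$. Let $Z$ be the sum of the other terms. By Assumption 2,
$$
|\langle x\mathbf 1_{|x|\le K}\rangle|+\langle x^2\mathbf 1_{|x|\le K}\rangle\le C_K .
$$
Hence
$$
\tau|\E Z|\le C_K\E\big||\yy_\beta|^2-1\big|\to0,\qquad
\E\tau(Z-\E Z)^2\le C_K\E(|\yy_\beta|^2-1)^2\to0 .
$$
The rank bound and the resolvent identity now give
$$
\limsup_{n\to\infty}\dist(\E N_{\Ln},\E N_{\Ln'})\le2\limsup_{n\to\infty}\sigma_n(|x|>K).
$$
The right-hand side tends to zero as $K\to\infty$. So $\E N_{\Ln}\to\mu_{\gamma,\sigma}$, and Lemma \ref{l:conc} completes the proof. \qed

\end{document}
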